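# SEARCH FOR A MOVING TARGET FROM LOW-ORDER MARGINALS OF ITS MOTION: A SHARP SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optimal search plan depends on the law of the target's whole path. We ask how much is lost by a planner who knows only the probability maps, or the transition probabilities, or the joint law of the target's positions at any $k$ times. There are $T$ periods and finitely many cells, effort is infinitely divisible, and detection is exponential. The loss of a plan is the optimal detection probability divided by its own. We take the worst case over search problems and over motions consistent with what is known.

When the $k$-time joint laws are known, the least achievable loss is

$$\gamma\,\frac{\sqrt T}{k}+O(1),\qquad \gamma=\max_{y>0}\frac{1-e^{-y}}{2\sqrt y}=0.319\ldots,$$

uniformly in $T$ and $k$. When the maps and transition probabilities are known, it is $\gamma\sqrt{T/2}+O(1)$. Plans meeting these bounds are obtained as limits of a simple algorithm, and in closed form when only the maps are known. For $\sqrt T\le k<T$, the excess of the least loss over 1 is bounded above and below by exponentials in $-k^2/T$.

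By contrast, a plan that is optimal for the Markov chain with the correct maps and transition probabilities has worst-case loss $T^{3/2+o(1)}$.

## SUMMARY

Stone, Brown, Buemi, and Hopkins, reference [a], give two ways to compute an optimal plan. One works from a Markov model whose transition probabilities and probability maps are supplied by the user. The other is slower and works from whole sample paths of an arbitrary process. This raises a question. If every map and transition probability is correct, but the target need not be Markovian, how good a plan can be made from them?

Table S-1 lists the answers. The last line shows that, in the worst case, treating the fitted chain as the truth is worse than ignoring the transitions altogether.

**TABLE S-1. WORST-CASE LOSS OVER $T$ PERIODS**

| Known to the planner | Plan | Loss |
|---|---|---|
| Maps | Optimal for each map separately | at most $T$ |
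| Maps | Best possible | $\gamma\sqrt T+O(1)$ |
| Joint laws at any $k$ times | Best possible | $\gamma\sqrt T/k+O(1)$ |
| Maps and transitions | Best possible | $\gamma\sqrt{T/2}+O(1)$ |
| Maps and transitions | Optimal for the fitted chain | $T^{3/2+o(1)}$ |

Each $O(1)$ is bounded by an absolute constant. The results describe growth in $T$. For the eight-hour searches of reference [a], the additive constant in our upper bound exceeds the main term.

## CHAPTER I

## INTRODUCTION

The first section of this chapter defines the problem, the second states the results, and the third compares them with earlier work.

### Basic Search Problem

**Plans.** Let $J$ be a finite set of cells, and let $w(j)\ge0$ be the sweep width in cell $j$ divided by its area. The class $\Psi(m)$ consists of the functions $\psi\ge0$ with $\sum_j\psi(j,t)=m(t)$ for $t=1,\dots,T$. A *motion* is a probability law $\mu$ for the path $(X_1,\dots,X_T)\in J^T$. Put

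$$Z_\psi=\sum_{t=1}^T w(X_t)\psi(X_t,t),\qquad P_\mu[\psi]=E_\mu\big[1-e^{-Z_\psi}\big],\qquad P^*_\mu=\max_{\psi\in\Psi(m)}P_\mu[\psi].$$

A maximizing plan is called *$T$-optimal* for $\mu$. A plan $\psi$ has *loss at most $R$* on $\mu$ if $P_\mu^*\le R\,P_\mu[\psi]$. Since $P_\mu$ is concave, nothing is gained by choosing a plan at random.

**Data.** The *data of order $(k,\ell)$* of a motion are the joint laws of $(X_t)_{t\in S}$ for all sets $S$ that can be covered by $k$ intervals of $\ell$ consecutive times. Order $(1,1)$ gives the probability maps $p_t(j)=\Pr\{X_t=j\}$. Order $(1,2)$ adds the transition probabilities, and order $(k,1)$ gives all $k$-time joint laws.

**Problem statement.** Let $R(T,k,\ell)$ be the infimum of the numbers $R$ with the following property: for every $J$, $w$, $m$ and all data of order $(k,\ell)$, a single plan has loss at most $R$ on every motion having those data. We wish to find $R(T,k,\ell)$. Throughout,

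$$n=\lceil T/\ell\rceil,\qquad r=n/k^2 .$$

### Statement of Results

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**THEOREM 1.** *For all positive integers $T,k,\ell$,*

$$\gamma\sqrt r-\tfrac14\ \le\ R(T,k,\ell)\ \le\ \gamma\sqrt r+4 .$$

If $k\ge n$, the data determine the motion and $R=1$. The next theorem describes the approach to this value.

**THEOREM 2.** *If $\sqrt n\le k<n$, then*

$$e^{-Ck^2/n}\ \le\ R(T,k,\ell)-1\ \le\ 16\,e^{-ck^2/n}.$$

The *fitted chain* of $\mu$ is the Markov chain, possibly time-dependent, in which each pair $(X_t,X_{t+1})$ has the same law as under $\mu$.

**THEOREM 3.** *For $T\ge2$, every plan that is $T$-optimal for the fitted chain of $\mu$ has loss at most $3T^{3/2}$ on $\mu$. For every sufficiently large $T$ there are a search problem and a motion $\mu$ on which every such plan has loss at least $c\,(T/\ln T)^{3/2}$.*

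For comparison, suppose each period's effort is allocated optimally for that period's map, ignoring all other search. This plan has loss at most $T$, since $P^*_\mu$ is at most the sum of the $T$ single-period optima and the plan achieves at least the largest of them.

The last theorem concerns restricted allocations, such as the rectangles of reference [a]. Here loss is measured against the best plan obeying the restriction.

**THEOREM 4.** *Suppose each period's allocation must come from a given finite menu. For any data of order $(k,\ell)$, some randomized plan has loss at most $\frac12\sqrt r+4$ on every motion having those data. For the menus that put all of a period's effort in one cell, no bound below $\frac12\sqrt r-\frac14$ holds in all problems.*

### Earlier Work

References [a] and [b] optimize for a known motion. Washburn, reference [c], bounds the shortfall of a plan by a linear term computed from that motion. Inequality (II-4) below has the same form, but its linear term uses only the data.

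Linial and Nisan, reference [d], showed that the intersections of at most $k\le\sqrt n$ out of $n$ events determine the probability of their union within a factor of order $n/k^2$, and no better. Maximizing their estimate of the detection probability gives loss $O(r)$ for $r\ge1$. Theorem 1 lowers this to the square root and finds the leading constant. Thus choosing a plan costs much less than evaluating one. Our use of Chebyshev polynomials follows their idea. The upper bound in Theorem 2 is a direct consequence of later work on the same approximation problem, references [e] and [f]. The new part of that theorem is the lower bound for planning.

Downie, Gharesifard, and Smith, reference [g], select $n$ elements to maximize a monotone submodular function known only on sets of size at most $k$. They show that a loss of $n/k$ is unavoidable in general, and their positive results depend on curvature. Our data are richer, because they give the value of any amount of search confined to $k$ periods, and we need no curvature assumption. Agrawal, Ding, Saberi, and Ye, reference [h], compare independence with the worst coupling of given marginals. Our criterion compares a plan with the optimum for each coupling separately.

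Weighting an element by the number of times it is already covered is an idea from covering games and non-oblivious local search, references [i] and [j]. The iteration in Chapter II is the online gradient method of reference [k].

## CHAPTER II

## HEDGED SEARCH PLANS

This chapter proves the upper bounds in Theorems 1 and 4. The first section constructs a substitute for the gradient of $P_\mu$. The second gives an explicit plan, and the third gives the general algorithm.

### Basic Inequality

We treat two functions together: $b(y)=1-e^{-y}$ for Theorem 1, and $b(y)=\min(y,1)$ for Theorem 4. Both are subadditive and at most $\min(y,1)$. In this chapter $\gamma=\sup_{y>0} b(y)/(2\sqrt y)$, which equals $\frac12$ for the second function. Set

$$s=1+\gamma\sqrt r,\qquad \rho=\frac{(s+1)^2}{s}\le\gamma\sqrt r+4,\qquad \kappa=\frac{s^2}{\gamma^2}\ge r+4 .$$

For $u\ge0$ define $\beta(u)=\sup_{y>0}\,(b(y)-u)^+/y$. Since $u(b(y)-u)\le b(y)^2/4$, we have

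$$0\le\beta(u)\le1,\qquad b(y)\le u+\beta(u)y,\qquad u\beta(u)\le\gamma^2. \tag{II-1}$$

**A polynomial weight.** Define $F$ on $[0,1]$ by

$$F(\sin^2\theta)=\frac{\sin^2k\theta}{k^2\sin^2\theta}=\frac1{k^2}\sum_{i,i'=1}^k\cos 2(i-i')\theta .$$

Then $F(q)$ is a polynomial of degree $k-1$, with $F(0)=1$, $0\le F\le1$, and $qF(q)\le k^{-2}$. Also $\cos2d\theta\ge1-2d^2\sin^2\theta$ for integers $d$, and $\sum_{i,i'}(i-i')^2=k^2(k^2-1)/6$. Hence $F(q)\ge1-k^2q/3$.

Since $k^2(\kappa-1)\ge n$, we may put $h(i)=F\big(i/(k^2(\kappa-1))\big)$ for $0\le i\le n$. The properties of $F$ give

$$0\le h(i)\le1,\qquad h(i)\ge1-i/\kappa,\qquad (i+1)h(i)\le\kappa. \tag{II-2}$$

Given $x_1,\dots,x_n\ge0$, write

$$\beta_a=\beta(sx_a),\qquad \pi_a=sx_a\beta_a/\gamma^2 .$$

By (II-1), $0\le\pi_a\le1$. Let $B_1,\dots,B_n$ be independent indicator variables with means $\pi_a$, let $N=\sum_aB_a$, and define

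$$H_a=E\,h(N-B_a).$$

The number $H_a$ will take the place of the probability of failing to detect at all other times, which appears in the basic condition of reference [a].

**LEMMA 1.** *For all $x_a,y_a\ge0$, with $Z=\sum_a x_a$ and $Y=\sum_a y_a$,*

$$b(Y)\ \le\ \rho\,\frac{Z}{1+Z}+\sum_{a=1}^nH_a\beta_a(y_a-x_a). \tag{II-3}$$

*Proof.* We have $EN\le sZ/\gamma^2$. Since $B_a$ is independent of $N-B_a$, (II-2) gives

$$\sum_aH_a\beta_ax_a=\frac{\gamma^2}{s}\sum_a\pi_aH_a=\frac{\gamma^2}{s}E\big[N\,h(N-1);\,N\ge1\big]\le\min(Z,s).$$

It also gives $H_a\ge1-EN/\kappa\ge1-Z/s$.

We have two bounds on $b(Y)$. One is $b(Y)\le1$. The other, from subadditivity and (II-1), is $b(Y)\le sZ+\sum_a\beta_ay_a$. If $Z\le1/s$, average them with weights $Z/s$ and $1-Z/s$ to obtain

$$b(Y)\le \frac Zs+sZ-Z^2+\sum_aH_a\beta_ay_a .$$

If $Z>1/s$, use only the first bound. In both cases,

$$b(Y)-\sum_aH_a\beta_a(y_a-x_a)\ \le\ U(Z)=\begin{cases}Z(s+1+1/s-Z),&Z\le1/s,\\ 1+Z,&1/s\le Z\le s,\\ 1+s,&Z\ge s.\end{cases}$$

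It remains to check that $U(Z)(1+Z)/Z\le\rho$ for $Z>0$. On the first range this quantity is $(s+1+1/s-Z)(1+Z)$, which increases to $\rho$ at $Z=1/s$. On the second it is $Z+2+1/Z\le s+2+1/s=\rho$. On the third it is $(1+s)(1+1/Z)\le\rho$. This proves the lemma.

**The substitute gradient.** Divide the periods into $n$ blocks of at most $\ell$ consecutive times. For a plan $\psi$ and a path, let $x_a$ be the sum of $w(X_t)\psi(X_t,t)$ over block $a$. Then $\beta_a$, $\pi_a$, and $H_a$ are functions of the path. For $t$ in block $a$, define

$$D(\psi,j,t)=w(j)\,E_\mu\big[H_a\beta_a;\ X_t=j\big].$$

This number depends on $\mu$ only through its data of order $(k,\ell)$. Indeed, $h$ has degree $k-1$, so $H_a$ is a fixed linear combination of products of at most $k-1$ of the $\pi_{a'}$. Each $\pi_{a'}$ depends only on the positions in block $a'$. The integrand is therefore a sum of functions of at most $k$ blocks.

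Form $y_a$ in the same way from a second plan $\varphi$. Take expectations in (II-3) and use $Z/(1+Z)\le1-e^{-Z}$. For every motion $\mu$ and all plans $\varphi,\psi$, we obtain

$$E_\mu\, b(Z_\varphi)\ \le\ \rho\,P_\mu[\psi]+\sum_{j,t}D(\psi,j,t)\big[\varphi(j,t)-\psi(j,t)\big]. \tag{II-4}$$

For $b(y)=1-e^{-y}$ the left side is $P_\mu[\varphi]$, and we have the following sufficient condition.

> **BASIC CONDITION.** If, at each time $t$, the plan $\psi\in\Psi(m)$ puts effort only in cells that maximize $D(\psi,\cdot,t)$, then $\psi$ has loss at most $\gamma\sqrt r+4$ on every motion having the given data.

### A Plan from the Probability Maps Alone

Let $k=\ell=1$ and $b(y)=1-e^{-y}$. Then $H_a=1$, and

$$D(\psi,j,t)=w(j)p_t(j)\,\beta\big(s\,w(j)\psi(j,t)\big).$$

The tangent to $b$ at $z\ge0$ has slope $e^{-z}$ and intercept $1-(1+z)e^{-z}$. Hence $\beta(1-(1+z)e^{-z})=e^{-z}$. In the cells with $w(j)p_t(j)>0$, put

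$$w(j)\psi(j,t)=\frac{1-(1+z_{jt})e^{-z_{jt}}}{1+\gamma\sqrt T},\qquad z_{jt}=\max\Big\{0,\ \ln\frac{w(j)p_t(j)}{\lambda(t)}\Big\}, \tag{II-5}$$

and choose $\lambda(t)>0$ so that the effort totals $m(t)$. Then $D(\psi,j,t)=\min\{w(j)p_t(j),\lambda(t)\}$, so the basic condition holds. If no such $\lambda(t)$ exists, there is enough effort to make $w(j)\psi(j,t)\ge1/s$ in all these cells. Doing so gives $D(\psi,\cdot,t)=0$, and the condition again holds.

The optimal allocation for a stationary target has the form $w(j)\psi(j,t)=z_{jt}$. Formula (II-5) flattens its top and spreads the effort more widely.

### Description of Algorithm

Let $\Psi$ be $\Psi(m)$ or any other compact convex class of nonnegative plans. Choose positive numbers $\Delta$ and $G$ such that $\Delta$ bounds the Euclidean diameter of $\Psi$ and $G\ge\sqrt T\max_jw(j)$. Since $0\le D(\psi,j,t)\le w(j)p_t(j)$, the Euclidean norm of $D(\psi,\cdot,\cdot)$ is at most $G$.

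(1) Choose $\psi_1\in\Psi$ and a number of steps $I$. Set $\eta=\Delta/(G\sqrt I)$.

(2) For $i=1,\dots,I$, compute $D_i=D(\psi_i,\cdot,\cdot)$ from the data, and let $\psi_{i+1}$ be the point of $\Psi$ nearest to $\psi_i+\eta D_i$.

(3) Return the average $\bar\psi_I$ of $\psi_1,\dots,\psi_I$.

**Convergence.** Projection on a convex set does not increase distances. So for $\varphi\in\Psi$,

$$\|\psi_{i+1}-\varphi\|^2\le\|\psi_i-\varphi\|^2-2\eta\langle D_i,\varphi-\psi_i\rangle+\eta^2G^2 .$$

Summing gives $\sum_i\langle D_i,\varphi-\psi_i\rangle\le\Delta G\sqrt I$. Now average (II-4) over $\psi_1,\dots,\psi_I$ and use the concavity of $P_\mu$:

$$E_\mu\,b(Z_\varphi)\le\rho\,P_\mu[\bar\psi_I]+\Delta G/\sqrt I. \tag{II-6}$$

This holds for every $\varphi\in\Psi$ and every $\mu$ having the given data. Any limit point of $\bar\psi_I$ as $I\to\infty$ satisfies (II-6) without the last term. This proves the upper bound in Theorem 1.

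The argument also covers two other convex classes in reference [a]: plans with a constraint on total effort only, and plans held fixed for several periods at a time.

**Menus.** Suppose an allocation $f_t$ is drawn from each period's menu, independently over time. Put $d(j,t)=E[1-e^{-w(j)f_t(j)}]$. The possible arrays $d$ form a compact convex set. On a given path the detection probability is $1-\prod_t(1-d(X_t,t))$. This lies between $1-e^{-Z}$ and $\min(Z,1)$, where $Z=\sum_td(X_t,t)$.

Apply (II-6) to the set of arrays $d$, with $w$ replaced by 1 and $b(y)=\min(y,1)$. A limit point gives the upper bound in Theorem 4.

## CHAPTER III

## MOTIONS THAT THE DATA CANNOT DISTINGUISH

The first section constructs motions with identical data. In each of them, one cell is crossed by many paths once each, while the other cells are revisited by a small set of paths. The second section uses these motions to prove the lower bounds in Theorems 1, 2, and 4. The third completes Theorem 2.

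### Target Motion Model

Let $q_i=\sin^2(i\pi/2k)$. Put $g_i=2/q_i$ for $1\le i<k$, and $g_k=1$. Every polynomial $f$ of degree at most $k$ with $f(0)=0$ satisfies the classical formula

$$f'(0)=\sum_{i=1}^k(-1)^{i-1}g_i\,f(q_i). \tag{III-1}$$

To see this, write $f(q)=q\tilde f(q)$. Then $\tilde f(\sin^2(\theta/2))$ is a trigonometric polynomial of degree less than $k$, so $\sum_{i=0}^{2k-1}(-1)^i\tilde f(q_i)=0$. Pairing $i$ with $2k-i$ gives (III-1).

Taking $f(q)=qF(q)$ shows that $\sum_{i\text{ odd}}g_i=k^2$. Since the $g_i$ decrease, $\sum_{i\text{ even}}g_i\le k^2$.

Let $Q_q$ be the law of $n$ independent bits with mean $q$, and let $e_a$ be the string whose only 1 is in place $a$. Define two measures on $\{0,1\}^n$:

$$\alpha=\sum_{a=1}^n\delta_{e_a}+\sum_{i\text{ even}}g_iQ_{q_i},\qquad \sigma=\sum_{i\text{ odd}}g_iQ_{q_i}.$$

Their total masses satisfy $|\alpha|\le n+k^2$ and $|\sigma|=k^2$.

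Suppose $\Phi$ depends on at most $k$ bits and $\Phi(0)=0$. Then $f(q)=\int\Phi\,dQ_q$ has degree at most $k$, with $f(0)=0$ and $f'(0)=\sum_a\Phi(e_a)$. By (III-1),

$$\int\Phi\,d\alpha=\int\Phi\,d\sigma. \tag{III-2}$$

Take cells $0,1,\dots,L$, with $w(0)=0$ and $w(j)=1$ otherwise. Effort is available only at the times $t_a=1+(a-1)\ell$, for $a=1,\dots,n$. For $j\ge1$ and a string $v$, let $\omega(j,v)$ be the path that is in cell $j$ at the times $t_a$ with $v_a=1$, and in cell 0 at all other times.

For $j=1,\dots,L$, define the motion $\mu_j$ as follows. Add the image of $\alpha$ under $\omega(j,\cdot)$ to the images of $\sigma$ under $\omega(j',\cdot)$ for the other $L-1$ cells $j'\ge1$. Then divide by the total mass $M=|\alpha|+(L-1)k^2$. Each $\mu_j$ is a mixture of Markov chains, so it is a multiscenario motion in the sense of reference [a].

All the $\mu_j$ have the same data of order $(k,\ell)$. Indeed, $k$ intervals of length $\ell$ contain at most $k$ of the times $t_a$. Take any function of the positions in those intervals, and subtract a constant so that it vanishes on the path that stays in cell 0. By (III-2), its expectation under $\mu_j$ does not depend on $j$.

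### Examples

**Example 1: Many indistinguishable cells.** Let the effort at each time $t_a$ be $y$. Searching only cell $j$ shows that

$$M P^*_{\mu_j}\ge n(1-e^{-y}).$$

Apart from the $n$ unit masses on the paths $\omega(j,e_a)$, the measure $M\mu_j$ has mass at most $Lk^2$. So every plan satisfies

$$MP_{\mu_j}[\psi]\le Lk^2+\sum_a\psi(j,t_a).$$

For some $j$ the last sum is at most $ny/L$. Therefore

$$R(T,k,\ell)\ge\frac{r(1-e^{-y})}{L+ry/L}.$$

Choose $y=1.256\ldots$, at which $1-e^{-y}=2\gamma\sqrt y$, and take $L=\lceil\sqrt{ry}\,\rceil$. Then

$$R(T,k,\ell)\ge\gamma\sqrt r\,\frac{2\sqrt{ry}}{2\sqrt{ry}+1}\ge\gamma\sqrt r-\frac{\gamma}{2\sqrt y}\ge\gamma\sqrt r-\frac14 .$$

This completes the proof of Theorem 1. The example does not rely on the search being hopeless: for large $r$, a planner who knows the motion detects the target with probability above 0.7.

Now require each period's effort to go into one cell. The average of $MP_{\mu_j}[\psi]$ over $j$ is then at most $Lk^2+n/L$, for any plan and hence for any random choice of plan. Take $L=\lceil\sqrt r\,\rceil$ and let $y\to\infty$. The resulting lower bound on the loss is at least $r/(2\sqrt r+1)\ge\frac12\sqrt r-\frac14$. This completes the proof of Theorem 4.

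**Example 2: Two cells and data of high order.** Suppose $\sqrt n\le k<n$. Take $L=2$ and effort $2\ln2$ at each time $t_a$. Then $M\le n+2k^2\le3k^2$. Writing $|v|$ for the number of ones in $v$, let

$$A(y)=\frac1M\int(1-e^{-y|v|})\,d\alpha,\qquad S(y)=\frac1M\int(1-e^{-y|v|})\,d\sigma .$$

The function $P_{\mu_1}+P_{\mu_2}$ is concave, nondecreasing, and unchanged when cells 1 and 2 are exchanged. It is therefore maximized by dividing the effort equally between them. So every plan has detection probability at most $V=A(\ln2)+S(\ln2)\le1$ on one of the two motions.

A planner who knows the motion can do better. Put $\xi=A'(\ln2)-S'(\ln2)$. Since $\int|v|2^{-|v|}dQ_q=\frac12nq(1-q/2)^{n-1}$,

$$M\xi=\frac n2\sum_{i=0}^{2k-1}(-1)^i\Big(\frac34+\frac14\cos\frac{i\pi}k\Big)^{n-1}=nk\,\Pr\{Y\equiv k \ (\mathrm{mod}\ 2k)\}. \tag{III-3}$$

Here $Y$ is a sum of $n-1$ independent steps, equal to $1,-1,0$ with probabilities $\frac18,\frac18,\frac34$. The second equality is Fourier inversion modulo $2k$.

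We have $0<\xi\le A'(\ln2)\le\frac12$. Also $|v|^2e^{-y|v|}\le3$ for $y\ge\frac12$, and $\ln2-\xi/3>\frac12$. Taylor's formula gives, for $j=1,2$,

$$P^*_{\mu_j}\ge A(\ln2+\xi/3)+S(\ln2-\xi/3)\ge V+\frac{\xi^2}3-\frac32\Big(\frac\xi3\Big)^2=V+\frac{\xi^2}6 .$$

Thus $R(T,k,\ell)\ge1+\xi^2/6$.

It remains to bound $\xi$. We claim that $\Pr\{Y=k\}\ge c\,n^{-1/2}e^{-Ck^2/n}$. If $k>n/4$, this follows from $\Pr\{Y=k\}\ge8^{-n}$.

If $k\le n/4$, regard each step as idle with probability $\frac12$, and otherwise as the difference of two fair bits. With probability at least $\frac12$, the number $d$ of steps of the second kind is at least $(n-1)/2$, so that $k\le2d/3$. Given such a $d$, the probability that $Y=k$ is

$$4^{-d}\binom{2d}{d+k}\ge\frac1{2\sqrt d}\Big(1-\frac kd\Big)^k\ge\frac{e^{-2k^2/d}}{2\sqrt d}.$$

This proves the claim. By (III-3), $\xi\ge c(\sqrt n/k)e^{-Ck^2/n}$. Since $k^2/n\ge1$, the lower bound in Theorem 2 follows.

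### The Upper Bound for Data of High Order

We use the following result from references [e] and [f]. There is an absolute constant $C_0$ such that, for all $n$ and $0<\epsilon\le\frac13$, some real polynomial of degree at most $C_0\sqrt{n\ln(1/\epsilon)}$ is within $\epsilon$ of $\max_av_a$ at every $v\in\{0,1\}^n$.

Let $k\ge\sqrt n$ and $\epsilon=\exp(-k^2/(C_0^2n))$. If $\epsilon>\frac14$, Theorem 1 already gives $R-1<4<16\epsilon$.

Otherwise, subtract from the polynomial its value at 0. This gives a polynomial $\Phi$ of degree at most $k$, with $\Phi(0)=0$ and $|\Phi(v)-1|\le2\epsilon$ for $v\ne0$. Let $v_a$ indicate a detection in block $a$ under a plan $\psi$, with search continuing after a detection. These indicators are independent given the path. So $E\,\Phi(v)$ is determined by the data, and it lies between $(1-2\epsilon)P_\mu[\psi]$ and $(1+2\epsilon)P_\mu[\psi]$. A plan maximizing it has loss at most $(1+2\epsilon)/(1-2\epsilon)\le1+8\epsilon$. This completes the proof of Theorem 2.

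## CHAPTER IV

## PLANS OPTIMAL FOR THE FITTED MARKOV CHAIN

In this chapter $\nu$ is the fitted chain of $\mu$. The first two sections prove the two halves of Theorem 3, and the third lists open questions.

### Comparison of Detection Probabilities

**LEMMA 2.** *For $T\ge2$ and every plan $\psi$,*

$$P_\nu[\psi]/\lceil T/2\rceil\ \le\ P_\mu[\psi]\ \le\ \sqrt{8T}\,P_\nu[\psi].$$

*Proof.* Divide time into $\lceil T/2\rceil$ blocks of at most two consecutive periods. The probability of a detection in a given block is the same under $\mu$ and $\nu$, and is at most $P_\mu[\psi]$. Summing over blocks gives the first inequality.

For the second, let $B_t$ indicate a detection at time $t$, with search continuing after a detection. Under $\nu$ the process $(X_t,B_t)$ is Markovian. Any two consecutive terms have the same joint law under $\mu$ as under $\nu$. Define a function of $(X_t,B_t)$ by

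$$V_t=\Pr\nolimits_\nu\{B_u=1\text{ for some }u\ge t\mid X_t,B_t\},$$

and put $V_{T+1}=0$ and $\delta=P_\nu[\psi]$. Under $\nu$, the sequence $V_t$ is a supermartingale with values in $[0,1]$, and $EV_1=\delta$. Hence

$$\begin{aligned}E(V_t-V_{t+1})^2&=EV_{t+1}^2-EV_t^2+2E[V_t(V_t-V_{t+1})]\\&\le EV_{t+1}^2-EV_t^2+2(EV_t-EV_{t+1}).\end{aligned}$$

Summing this, and using $EV_t^2\le\delta$, we find

$$\sum_{t=1}^TE(V_t-V_{t+1})^2\le2\delta,\qquad \sum_{t=1}^TE(V_t+V_{t+1})^2\le4T\delta .$$

Each term involves only two consecutive times, so both bounds also hold under $\mu$. If a detection occurs, some $V_t$ equals 1, and so $\sum_t|V_t^2-V_{t+1}^2|\ge1$. The Cauchy–Schwarz inequality now gives $P_\mu[\psi]\le\sqrt{2\delta\cdot4T\delta}$. This proves the lemma.

If $\psi$ is $T$-optimal for $\nu$, then

$$P_\mu^*\le\sqrt{8T}\,P^*_\nu=\sqrt{8T}\,P_\nu[\psi]\le\sqrt{8T}\,\lceil T/2\rceil\,P_\mu[\psi]\le3T^{3/2}P_\mu[\psi].$$

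This is the first half of Theorem 3.

### Example 3: A Dead-End Channel

In this example most targets run to the end of a channel and back. The fitted chain forgets their heading and makes them diffuse.

**Target motion.** Let $T$ be large, and put

$$\Lambda=\lceil\sqrt{2T\ln T}\,\rceil,\qquad \epsilon=\frac{10\ln T}{T},\qquad \lambda=\frac{10}{T^2}.$$

The channel has positions $1,\dots,\Lambda$, and position 0 is the open sea, a single cell. Each position $i\ge1$ has two cells, $i$ and $i'$. There are three further cells $g_-,g,g_+$. We give masses to three kinds of path, and $\mu$ is obtained by dividing by the total mass $M$.

(1) *Transits.* For each integer $\tau$ from $1-\Lambda$ to $T+\Lambda$, a path of mass $1-\epsilon$ is in the unprimed cell $(\Lambda-|t-\tau|)^+$ at time $t$.

(2) *Loiterers.* For each $i=0,\dots,\Lambda-1$, two paths of mass $\epsilon$ each alternate between positions $i$ and $i+1$, in opposite phases. A loiterer uses the primed cell exactly when the time is even and its position is not 0.

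(3) *Crossers.* For each $\tau=1,\dots,T$, a path of mass $\lambda$ is in $g_-$ before time $\tau$, in $g$ at time $\tau$, and in $g_+$ afterward.

Take $m(t)=1$ and $w(\Lambda)=w(g)=1$. Let $w=K$ in the primed cells, where $K$ will be large, and let $w=0$ elsewhere.

**The fitted chain.** The crossers already move in a Markovian way. At every step, mass exactly 1 passes in each direction between any two adjacent positions. At an even time, a fraction $\epsilon$ of each such flow into or out of position $i\ge1$ uses $i'$.

Under $\nu$, therefore, the position of a target that is not a crosser is a stationary reversible chain. Inside the channel it is a simple random walk reflected at $\Lambda$. Given the positions, the primed cell is used independently with probability $\epsilon$ at each even time spent in the channel.

Fix $t$. We claim that, under $M\nu$, the paths that are at $\Lambda$ at time $t$ and never use a primed cell have mass at most $3T^{-2}$. The total mass at position $\Lambda$ is 1. Follow it for $d=\lfloor(T-1)/2\rfloor$ steps, forward or backward in time, whichever is possible. By the maximal form of Hoeffding's inequality, it reaches position 0 with probability at most $2e^{-\Lambda^2/(2d)}\le2T^{-2}$. Otherwise it spends at least $T/5$ even times in the channel, and avoids the primed cells with probability at most $(1-\epsilon)^{T/5}\le T^{-2}$. This proves the claim.

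**Its optimal plans.** Let $M'$ be the mass, under $M\nu$, of the paths that use a primed cell. For any plan $\psi$, write $x_t=\psi(\Lambda,t)$. By the claim,

$$\begin{aligned}MP_\nu[\psi]&\le M'+3T^{-2}\sum_tx_t+\lambda\sum_t(1-e^{x_t-1})\\&\le M'+\lambda T(1-e^{-1})-\Big(\frac{10}e-3\Big)T^{-2}\sum_tx_t .\end{aligned}$$

Consider the plan that in each period spreads effort $K^{-1/2}$ evenly over the primed cells and puts the rest in $g$. As $K\to\infty$, its value of $MP_\nu$ tends to $M'+\lambda T(1-e^{-1})$. Since $10/e>3$, we can fix $K$ so large that every plan that is $T$-optimal for $\nu$ has $\sum_tx_t\le1/T$.

Under the true motion, a transit can be detected only at its one visit to cell $\Lambda$. Even if such a plan detects every loiterer and every crosser, it has

$$MP_\mu[\psi]\le2\Lambda\epsilon+\lambda T+1/T\le C\,T^{-1/2}(\ln T)^{3/2}.$$

Searching only cell $\Lambda$ shows that $MP^*_\mu\ge(1-\epsilon)(1-e^{-1})T$. This completes the proof of Theorem 3.

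**Equal sweep widths.** The lower bounds in Theorems 1–3 persist, up to an arbitrarily small error, when $w$ must be a positive constant. Choose $w_0>0$ and integers $L_j$ with $w_0/L_j$ close to $w(j)$. Split cell $j$ into $L_j$ cells with parameter $w_0$, and let the target choose among them uniformly and independently at each time.

This operation preserves agreement of data and commutes with fitting a chain. By Jensen's inequality, equalizing a plan's effort over the parts of each cell cannot lower its detection probability. An equalized plan acts as a plan for the original cells with parameters $w_0/L_j$. The assertion follows from continuity in $(w,\psi)$ and compactness of $\Psi(m)$.

### Outstanding Problems

Theorem 1 leaves an additive gap, and the exact value of $R$ for short searches is not determined here. Theorem 3 leaves a gap of $(\ln T)^{3/2}$. It would also be useful to know how far the loss falls when the true motion is known to be a mixture of only a few Markov scenarios.
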